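# The limits of CoMMiT: sharp interval lengths for within-cohort transfer learning in fixed-design Gaussian models

Claude

*Autonomous unpublished manuscript*

## Abstract

Paired microbiome-metabolome studies measure many metabolites on few subjects. The CoMMiT model of Li et al. (2025) assumes that the coefficient vector of a target metabolite is close to an unknown linear combination of $J$ auxiliary vectors, each $s$-sparse. Its confidence intervals are stated with no limit on the growth of $J$. We determine that limit for all procedures, assuming a fixed design, independent Gaussian errors of known variance, and $s$ between logarithmic and square-root order.

For well-conditioned, incoherent designs with $p\asymp n$, a microbe of moderate leverage, a small approximation error and $Js\lesssim n$, we find the optimal interval length up to constants in three situations. Uniformly valid root-$n$ intervals exist exactly when

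- $J\lesssim\sqrt n/s$, if the target is sparse and one linear relation involves all the auxiliary vectors;
- $J\lesssim n/(s^2\log n)$, if the weights are known to lie in the unit ball;
- $J\lesssim n/s^2$, if the auxiliary vectors are strongly linearly independent and the true weights lie in that ball.

For bounded weights, we also determine the optimal length on every design that satisfies a sparse Riesz condition of sufficient order.

## 1 Introduction

A main goal of paired microbiome-metabolome studies is to decide which microbes are associated with a given metabolite after adjusting for all other microbes. Cohorts are small, and external cohorts are often not comparable. Li et al. (2025) therefore proposed CoMMiT, which borrows information from other metabolites in the same cohort. These metabolites only have to be informative as a group: the target coefficient vector must lie within $\ell_1$ distance $h$ of their linear span.

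This flexibility has a cost for inference. Each auxiliary vector may contain effects too small to detect, and these effects pass into the target multiplied by unknown weights. Theorem 3.2 of Li et al. (2025) gives a de-biased interval that makes no allowance for their accumulation as $J$ grows. We ask how far such a result can be extended, by any method, and how long the interval must be beyond that point.

### 1.1 Related Work

De-biased inference is due to Zhang and Zhang (2014) and van de Geer et al. (2014). For a single outcome, Cai and Guo (2017) and Javanmard and Montanari (2018) proved lower bounds that exploit an unknown design covariance. Chen et al. (2026) proved a square-root sparsity barrier for sup-norm recovery when both signal and noise may depend on the design. Here the design is fixed and the noise is Gaussian, so neither mechanism is available.

On convex parameter spaces, optimal intervals are described by a modulus of continuity (Donoho, 1994). Armstrong et al. (2020) develop this theory for $\ell_1$-bounded regression. The CoMMiT space is not convex, and their lower bounds do not account for its sparse auxiliary vectors. In transfer learning, Lin et al. (2024) study estimation under the same span assumption with external samples. Meng and Li (2026) study honest inference under constraints on individual source-target discrepancies. We know of no earlier lower bound on interval length under the span assumption.

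We use several existing ideas:

- double selection (Belloni et al., 2014);
- splitting data by added noise (Rasines and Young, 2023);
- certifying a fit from its residuals (Nickl and van de Geer, 2013);
- Fourier-type estimators (Jin and Cai, 2007);
- moment matching (Lepski et al., 1999; Cai and Low, 2011);
- impossibility arguments under weak identification (Gleser and Hwang, 1987; Dufour, 1997).

### 1.2 Contributions

Under the sparsity and design conditions of Section 3.1, we prove three pairs of matching bounds, with no logarithmic gaps.

First, for bounded weights, we express the optimal length through the bias and noise factors of the given design. The lower bound uses two hypotheses under which the auxiliary data have the same distribution and only the weights differ.

Second, on proportional designs, strongly independent auxiliary vectors remove the need for a prior bound on the weights. They also permit a nonlinear correction that gains up to a factor $\log n$ in length.

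Third, on the same designs, one linear relation involving all the auxiliary vectors lowers the admissible $J$ from $n/s^2$ to its square root. This occurs even when every auxiliary vector equals the target vector.

### 1.3 Notation

We write $v_S$ for the restriction of $v$ to $S$, $v_{-l}$ for $v$ without its $l$-th entry, and $e_l$ for a coordinate vector. The $k$-th column of $X$ is $X_k$. The smallest singular value is $\sigma_{\min}$, and tensors carry the Euclidean norm.

Constants $C,C_1,\ldots$, and those implicit in $\lesssim$ and $\asymp$, depend only on the numbers $\underline c,\bar c,\epsilon$ fixed below. All statements assume that $p$ exceeds such a constant.

## 2 Data Description

The CARB study analysed by Li et al. (2025) has $n=73$ subjects, $p=134$ microbes and 29 bile acids. It motivates a theory in which $p$ is comparable to $n$ and $J$ grows. We consider data

$$
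y^{(j)}=X\beta^{(j)}+\varepsilon^{(j)},\qquad j=0,\ldots,J,
$$

where $X\in\mathbb R^{n\times p}$ is fixed, $\|X_k\|_2=\sqrt n$, and the $\varepsilon^{(j)}$ are independent $N(0,I_n)$ vectors. Known unequal variances reduce to this case by rescaling. The quantity of interest is $\beta^{(0)}_l$.

## 3 Method

### 3.1 The model and the benchmark

Let $\Theta$ contain all $\vartheta=(\beta^{(0)},\ldots,\beta^{(J)})$ such that

$$
\max_{j\ge1}\|\beta^{(j)}\|_0\le s,\qquad
\Big\|\beta^{(0)}-\sum_{j=1}^J\alpha_j\beta^{(j)}\Big\|_1\le h
\quad\text{for some }\alpha\in\mathbb R^J .
$$

Let $\Theta_{\rm bd}$ be the subset on which one can choose $\|\alpha\|_2\le1$. Procedures may use $s$ and $h$, and may be randomized.

For $\Theta_0\subset\Theta_1$, let $\mathcal L(\Theta_0,\Theta_1)$ be the infimum of all $\ell$ for which some interval

- covers $\beta_l^{(0)}$ with probability at least $0.95$ at every point of $\Theta_1$, and
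- has length at most $\ell$ with probability at least $0.9$ at every point of $\Theta_0$.

Fix $0<\underline c\le1\le\bar c$ and $0<\epsilon<1/2$, and put $C_0=(1+\bar c)/\underline c$. Our conditions involve an integer $m\le p/2$.

**A (Sparsity).** $4\log p\le s\le p^{-\epsilon}\sqrt m$ and $Js\le m/(64C_0^2)$.

**B (Sparse Riesz condition).** $\underline c\|v\|_2\le\|Xv\|_2/\sqrt n\le\bar c\|v\|_2$ whenever $\|v\|_0\le2m$.

**C (Proportional design).** We have $m\ge\epsilon n$, $\|X\|_{\rm op}\le\bar c\sqrt n$, and $|X_k^\top X_{k'}|\le\bar c\sqrt{n\log p}$ for $k\ne k'$. The orthogonal projection $P$ onto the row space of $X$ satisfies $P_{ll}\le3/4$.

**Remark 3.1.** Conditions B and C give $m\asymp n\asymp p$. They also imply the bounded bias factor condition of Li et al. (2025), for suitably tuned nodewise Lasso residuals (Section S.1). Since $\operatorname{tr}P\le n$, at least one third of the microbes satisfy $P_{ll}\le3/4$ when $p\ge2n$.

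### 3.2 Inference with bounded weights

For $z\in\mathbb R^n$ with $z^\top X_l\ne0$, define

$$
\eta_l(z)=\max_{k\ne l}\frac{|z^\top X_k|}{\|z\|_2},\qquad
\tau_l(z)=\frac{|z^\top X_l|}{\|z\|_2}.
$$

The CoMMiT interval has length of order $1/\tau_l(z)$, where $z$ is a nodewise Lasso residual. Our first theorem gives the necessary correction.

**Theorem 3.1.** *Assume Conditions A and B, and put $H=h+s\sqrt{J\log p/n}$. For every $l$ and every $h\ge0$,*

$$
\mathcal L(\Theta_{\rm bd},\Theta_{\rm bd})\asymp\min_z\frac{1+H\eta_l(z)}{\tau_l(z)}.
$$

*If Condition C also holds, this is of order $(1+H)/\sqrt n$.*

The upper bound is attained in three steps.

1. Fit a Lasso to each auxiliary metabolite and keep its $s$ largest coefficients.
2. Choose $z$ by a convex program that balances bias and noise, subject to orthogonality to every selected microbe other than $l$.
3. Apply $z$ to the target response, and widen the interval by the remaining bias bound.

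**Remark 3.2.** The null hypothesis in the lower bound is $\beta^{(0)}=0$. Hence every level-$0.05$ test of $\beta_l^{(0)}=0$ has power below $0.6$ at some point of $\Theta_{\rm bd}$ where $\beta_l^{(0)}$ has the order displayed in the theorem.

### 3.3 Inference with unrestricted weights

Li et al. (2025) place no bound on $\alpha$. We now require coverage on all of $\Theta$ and ask where the interval can be short. For a sufficiently large constant $C_1$, define the set with *diverse* auxiliary vectors:

$$
\Theta_{\rm div}=\Big\{\vartheta\in\Theta_{\rm bd}:\ \sigma_{\min}(\beta^{(1)},\ldots,\beta^{(J)})\ge C_1\log p\,\big(\sqrt{Js\log p/n}+h\big)\Big\}.
$$

The next two theorems allow $h$ of the same order as Theorem 3.2 of Li et al. (2025).

**Theorem 3.2.** *Assume Conditions A–C and $h\le s\sqrt{\log p/n}$. With $T=s\sqrt{J/n}$,*

$$
\mathcal L(\Theta_{\rm div},\Theta)\asymp\frac1{\sqrt n}\Big(1+\frac{T}{\sqrt{\log(2+T)}}\Big).
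$$

*The lower bound holds even if $\alpha=J^{-1/2}(1,\ldots,1)$ is known and coverage is required only on $\Theta_{\rm div}$.*

The logarithm multiplies $T$ in Theorem 3.1 and divides it here. On $\Theta_{\rm div}$ the weights can be estimated. This makes it possible to estimate and subtract the total contribution of effects that cannot be detected individually.

Next let $\Theta_{\rm red}$, the set with *redundant* auxiliary vectors, contain all $\vartheta\in\Theta$ such that $\|\beta^{(j)}\|_0\le s/2$ for $j=0,\ldots,J$ and

$$
\sum_{j=1}^J\gamma_j\beta^{(j)}=0\quad\text{for some }\gamma\text{ with no zero entry}.
$$

For $J\ge2$, it contains the perfect replicates $\beta^{(0)}=\cdots=\beta^{(J)}$ of any $s/2$-sparse vector.

**Theorem 3.3.** *Assume Conditions A–C and $h\le s\sqrt{\log p/n}$. For every $\vartheta\in\Theta_{\rm red}$,*

$$
\mathcal L(\{\vartheta\},\Theta)\asymp\mathcal L(\Theta_{\rm red},\Theta)\asymp\frac1{\sqrt n}+\frac{\sqrt{Js}}{n^{3/4}}.
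$$

*An interval that ignores the auxiliary responses attains this length.*

### 3.4 The size of the auxiliary metabolite set

The three theorems immediately give the following.

**Corollary 3.1.** *Under Conditions A–C and $h\le s\sqrt{\log p/n}$, the optimal length is $O(n^{-1/2})$ exactly in the following ranges.*

| Coverage required on | Length evaluated on | Necessary and sufficient |
|---|---|---|
| $\Theta$ | $\Theta_{\rm red}$ | $J=O(\sqrt n/s)$ |
| $\Theta_{\rm bd}$ | $\Theta_{\rm bd}$ | $J=O\{n/(s^2\log n)\}$ |
| $\Theta$ | $\Theta_{\rm div}$ | $J=O(n/s^2)$ |

The selection rule of Li et al. (2025) ranks metabolites by their similarity to the target, which favours replicates. Under the span assumption alone, replicates fall in the first row. Adding a bound on the weights to the model moves them to the second row. Choosing diverse metabolites gives the third.

## 4 An Example

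Let $p=2n$. Draw $X$ with independent standard normal entries, normalize its columns, and hold it fixed. With probability tending to one, Conditions B and C hold with $m\asymp n$ for at least one third of the microbes, by Remark 3.1 and standard Gaussian matrix bounds (Foucart and Rauhut, 2013, Chapter 9).

Take $h=0$, $s\asymp n^{1/4}$ and $J\asymp n^{2/3}$. Condition A holds, and the estimation rate $Js\log p/n$ of Li et al. (2025) tends to zero. Each auxiliary metabolite on its own admits root-$n$ intervals. For the target, however, the optimal lengths in the three rows of the table have orders

$$
n^{-7/24},\qquad n^{-5/12}\sqrt{\log n},\qquad n^{-5/12}/\sqrt{\log n}.
$$

Thus no interval of length $O(n^{-1/2})$ is uniformly valid here, although the bias factor is bounded and the span assumption holds exactly.

## 5 Discussions

The number of auxiliary metabolites that inference can tolerate depends on what is known, or can be learned, about their weights. The lower bounds remain valid in any larger model, including one with unknown variances or correlated errors. The upper bounds use the error model of Section 2.

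Our least favourable parameters depend on $X$, so the results concern coverage for the given design. They do not rule out shorter intervals whose coverage is averaged over a random design. We also treat the auxiliary set as fixed in advance. The transition between redundant and diverse auxiliary vectors, and the exact constants, remain open.

## SUPPLEMENTARY MATERIAL

Put $U=X/\sqrt n$, with columns $u_k$, and let $L=\log p$. Write $\theta=\sqrt n\beta^{(0)}$, $b_j=\sqrt n\beta^{(j)}$ and $B=(b_1,\ldots,b_J)$. Then $\theta=B\alpha+w$ with $\|w\|_1\le\sqrt nh$. All intervals below are for $\theta_l$.

### S.1 Design lemmas

**Lemma 1.** *Under Condition B, for all $v\in\mathbb R^p$, $|S|\le m$ and integers $r\ge1$,*

$$
\|v\|_2\le C_0\Big(\|Uv\|_2+\frac{\|v_{S^c}\|_1}{\sqrt m}\Big),\qquad
\Big\|\sum_kv_ku_k^{\otimes r}\Big\|\le\bar c\Big(\|v\|_2+\frac{\|v\|_1}{\sqrt m}\Big).
$$

*Under Condition C, the second bound improves to $\bar c\|v\|_2$.*

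*Proof.* As in Candès et al. (2006), split $S^c$ into blocks $S_1,S_2,\ldots$ of size $m$, in decreasing order of $|v_k|$. Then $\sum_{i\ge2}\|v_{S_i}\|_2\le a:=\|v_{S^c}\|_1/\sqrt m$. Condition B gives $\underline c\|v_{S\cup S_1}\|_2\le\|Uv\|_2+\bar ca$, which proves the first bound.

Let $G$ be the Gram matrix of at most $m$ columns, so that $\bar c^2I-G\succeq0$. Multiply entrywise by $G^{\circ(r-1)}$, which is positive semidefinite with unit diagonal. The Schur product theorem gives $G^{\circ r}\preceq\bar c^2I$. Since $G^{\circ r}$ is the Gram matrix of the tensors $u_k^{\otimes r}$, the block decomposition with $S=\emptyset$ gives the second bound. Under Condition C, apply the Schur argument to all columns at once. ∎

For $S\ni l$ with $|S|\le m$, define

$$
\omega_S(R)=\max\{v_l:\ \|Uv\|_2\le1,\ \|v_{S^c}\|_1\le R\},\qquad \omega=\omega_{\{l\}}.
$$

The function $\omega$ is nondecreasing and concave, with $\omega(0)=1$. Hence it is subadditive, and $\omega(aR)\le a\omega(R)$ for $a\ge1$. Call $z$ a *score for $S$* if $g=U^\top z-e_l$ vanishes on $S$. For $R>0$,

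$$
\min_{z\text{ a score for }S}\big(\|z\|_2+R\|g\|_\infty\big)=\omega_S(R)\le C_0(1+R/\sqrt m). \tag{1}
$$

The inequality follows from Lemma 1. For the equality, the identity $v_l=z^\top Uv-g^\top v$ shows that the minimum is at least $\omega_S(R)$. Conversely, $(Uv,v_{S^c})\mapsto v_l$ is a linear functional of norm $\omega_S(R)$ with respect to $\max(\|\cdot\|_2,\|\cdot\|_1/R)$. A Hahn–Banach extension supplies a score attaining this value.

Rescaling (1) shows that the minimum in Theorem 3.1 equals $\omega(\sqrt nH)/\sqrt n$.

Under Condition C, the vector $c=(I-P)e_l/(1-P_{ll})$ satisfies

$$
Uc=0,\qquad c_l=1,\qquad \|c_{-l}\|_2^2=\frac{P_{ll}}{1-P_{ll}}\le3. \tag{2}
$$

Taking $v=e_l+Rc/\sqrt{3p}$ and using (1) gives $\omega(R)\asymp1+R/\sqrt n$.

To verify Remark 3.1, let $z=Uv$ be the nodewise Lasso residual, where $v$ minimizes $\frac12\|Uv\|_2^2+(C_0/\sqrt m)\|v_{-l}\|_1$ subject to $v_l=1$. Comparison with $e_l$ gives $\|v_{-l}\|_1\le\sqrt m/(2C_0)$. Lemma 1 then gives $\|z\|_2\ge1/(2C_0)$. The optimality conditions give $|z^\top u_k|\le C_0/\sqrt m$ for $k\neq l$, so $\eta_l(z)\le2C_0^2\sqrt{n/m}$. This argument applies to every $l$.

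### S.2 Pilot estimates

Add and subtract an independent $N(0,I_n)$ vector from each response, obtaining $y_j^+$ and $y_j^-$. These copies are all independent, with noise $\xi_j^\pm\sim N(0,2I_n)$. Put $\lambda=9\sqrt L$. By a union bound, the event

$$
\mathcal E=\{\max_j\|U^\top\xi_j^-\|_\infty\le\lambda/2\}
$$

has probability at least $1-2p^{-3}$.

**Lemma 2.** *Assume Condition B. Let $y=Ub+\xi$ with $\|U^\top\xi\|_\infty\le\lambda/2$. Suppose $\|b_{S^c}\|_1\le k\lambda$, where $|S|\le k\le m/(64C_0^2)$. Every minimizer $\tilde b$ of $\frac12\|y-Uv\|_2^2+\lambda\|v\|_1$ satisfies*

$$
\|\tilde b-b\|_1\le Ck\sqrt L,\qquad\|\tilde b-b\|_2\le C\sqrt{kL}.
$$

*If $b$ is $k$-sparse, the same holds after keeping only the $k$ entries of $\tilde b$ that are largest in magnitude.*

*Proof.* This is the standard Lasso argument (Bickel et al., 2009). With $\Delta=\tilde b-b$, optimality gives

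$$
\|U\Delta\|_2^2+\lambda\|\Delta\|_1\le4\lambda\|\Delta_S\|_1+4k\lambda^2.
$$

By Lemma 1, $4\|\Delta_S\|_1\le4C_0\sqrt k\|U\Delta\|_2+\|\Delta\|_1/2$. Thus $\|U\Delta\|_2^2+\lambda\|\Delta\|_1\le Ck\lambda^2$, and Lemma 1 bounds $\|\Delta\|_2$. When $b$ is $k$-sparse, truncation at most doubles either error. ∎

Let $\hat b_j$ be the Lasso fit to $y_j^-$, truncated to $s$ entries, and let $\hat B=(\hat b_1,\ldots,\hat b_J)$. Let $\hat S$ be the union of $\{l\}$ and the supports of $\hat b_1,\ldots,\hat b_J$.

### S.3 A lower bound through cumulants

For $i=0,1$, let $P_i$ be the law of the sum of three independent terms: a vector $d_i$, a standard Gaussian vector, and a compound Poisson vector. The jump measure $\nu_i$ of the last term is finite and has bounded support. Put

$$
\kappa_{i,1}=d_i+\int x\,d\nu_i,\qquad \kappa_{i,r}=\int x^{\otimes r}d\nu_i\quad(r\ge2).
$$

**Lemma 3.** *We have*

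$$
4\,{\rm TV}(P_0,P_1)^2\le\mathcal D:=\sum_{r\ge1}\frac{\|\kappa_{1,r}-\kappa_{0,r}\|^2}{r!}.
$$

*Proof.* We interpolate between the jump measures, as in the perturbation formulas of Last (2014). Let $\nu=\nu_1-\nu_0$ and $d=d_1-d_0$. Let $Q_t$ be the compound Poisson law with jump measure $\nu_0+t\nu$, shifted by $d_0+td$. With $\varphi$ the standard Gaussian density, set

$$
F(y)=\int\{\varphi(y-x)-\varphi(y)\}\,d\nu(x)-d^\top\nabla\varphi(y).
$$

Differentiating Fourier transforms in $t$ shows that $Q_1*\varphi-Q_0*\varphi=\int_0^1Q_t*F\,dt$. Hence $2\,{\rm TV}\le\|F\|_1\le(\int F^2/\varphi)^{1/2}$. Gaussian integration gives

$$
\int\frac{F^2}{\varphi}=\iint(e^{x^\top x'}-1)\,d\nu(x)\,d\nu(x')+2d^\top\!\!\int x\,d\nu+\|d\|_2^2.
$$

Expanding the exponential shows that this equals $\mathcal D$. ∎

**Lemma 4.** *Let $\Theta_0\subset\Theta_1$. For $i=0,1$, let the prior $\Pi_i$ give mass at least $0.99$ to $\Theta_i$ and make $\theta_l$ equal to a constant $t_i$. If the resulting data laws have the form above with $\mathcal D\le1$, then $\sqrt n\,\mathcal L(\Theta_0,\Theta_1)\ge|t_1-t_0|$.*

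*Proof.* A valid interval contains $t_i$ with $P_i$-probability at least $0.94$. Since ${\rm TV}\le1/2$, it contains both values with $P_0$-probability at least $0.38$. Any length bound in the definition of $\mathcal L$ holds with $P_0$-probability at least $0.89$. These two events intersect. ∎

We will use the Poisson tail bound

$$
\Pr(N\ge x)\le(e/8)^x\le e^{-x}\quad\text{if }\mathbb EN\le x/8. \tag{3}
$$

View the data as an element of $\mathbb R^n\otimes\mathbb R^{J+1}$, with coordinate vectors $f_0,\ldots,f_J$ in the second factor. Adding $x$ to entry $k$ of $b_j$ moves the data by $xu_k\otimes(f_j+\alpha_jf_0)$. Throughout, $q=J^{-1/2}$.

### S.4 Proof of Theorem 3.1

*Upper bound.* Since $\|\alpha\|_1\le\sqrt J$, Lemma 2 gives $\|\theta_{\hat S^c}\|_1\le R:=C\sqrt nH$ on $\mathcal E$. Let $z$ attain (1) for $\hat S$ and $R$. Then

$$
z^\top y_0^+-\theta_l=g^\top\theta+z^\top\xi_0^+,
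$$

and $z$ is independent of $\xi_0^+$. The interval $z^\top y_0^+\pm4\omega_{\hat S}(R)$ therefore has coverage at least $0.95$.

If $v$ is feasible for $\omega_{\hat S}(R)$, Lemma 1 and Condition A give

$$
\|v_{-l}\|_1\le R+C_0\sqrt{Js}\,(1+R/\sqrt m)\le2R+\sqrt m.
$$

Consequently $\omega_{\hat S}(R)\le\omega(2R)+2C_0\lesssim\omega(\sqrt nH)$.

*Lower bound from $h$.* Let $v$ attain $\omega(\sqrt nh)$. Set $b_1=v_le_l$ and all other $b_j=0$. Compare $(\alpha,w)=(0,0)$ with $(\alpha,w)=(e_1,v-v_le_l)$. Here $\mathcal D=\|Uv\|_2^2\le1$, so

$$
\sqrt n\,\mathcal L\ge\omega(\sqrt nh)\ge1.
$$

*Lower bound from the weights.* Put $\mu^2=\epsilon L/2$ and $R_0=\sqrt J\mu s/8$. By the properties of $\omega$, it remains to prove $\sqrt n\,\mathcal L\gtrsim\omega(R_0)$. If $R_0\le\sqrt m$, then $\omega(R_0)\le2C_0$ and the previous bound suffices.

Otherwise, let $2v$ attain $\omega(R_0)$, and put $\pi_k=q|v_k|/\mu$ for $k\ne l$. By the constraints on $v$ and Lemma 1,

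$$
\|\pi\|_1\le s/16,\qquad\|\pi\|_2\le Cs/\sqrt m.
$$

Under both priors, take $w=0$ and

$$
b_j=qv_le_l+\mu\sum_{k\ne l}\operatorname{sgn}(v_k)N_{jk}e_k,
$$

where the $N_{jk}$ are independent Poisson variables with means $\pi_k$. Then $\mathbb Eb_j=qv$. By (3), all $b_j$ are $s$-sparse with probability at least $1-Je^{-s/2}\ge0.99$.

Take $\alpha=0$ under $\Pi_0$ and $\alpha=q\mathbf 1$ under $\Pi_1$. The values of $\theta_l$ are $0$ and $v_l$. The first cumulants differ by $Uv\otimes f_0$, whose squared norm is at most $1/4$. For $r\ge2$, the difference is, after reordering tensor factors,

$$
\mu^r\Big(\sum_{k\ne l}\pi_k\operatorname{sgn}(v_k)^ru_k^{\otimes r}\Big)\otimes\sum_{j=1}^J\big\{(f_j+qf_0)^{\otimes r}-f_j^{\otimes r}\big\}.
$$

By Lemma 1, the sum over $k$ has squared norm at most $Cs^2/m\le Cp^{-2\epsilon}$. The sum over $j$ has squared norm

$$
J\{(1+q^2)^r-1\}+J(J-1)q^{2r}\le2^r.
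$$

This last bound does not grow with $J$, because the purely auxiliary terms cancel. Therefore

$$
\mathcal D\le\tfrac14+Cp^{-2\epsilon}e^{2\mu^2}=\tfrac14+Cp^{-\epsilon}\le1.
$$

Lemma 4 gives $\sqrt n\,\mathcal L\ge\omega(R_0)/2$. The statement under Condition C follows from $\omega(R)\asymp1+R/\sqrt n$. ∎

### S.5 Proof of Theorem 3.2

*Upper bound, step 1: the weights.* Fix any point of $\Theta$, with a representation $\theta=B\alpha+w$. Let $\tilde\theta$ be the Lasso fit to $y_0^-$. Apply Lemma 2 with $k=s$ to the auxiliary responses and with $k=Js$ to the target. On $\mathcal E$,

$$
\|\hat B-B\|_{\rm op}\le\delta,\qquad\|\tilde\theta-B\alpha\|_2\le\delta,\qquad\delta:=C\sqrt{JsL}+\sqrt nh.
$$

If $\sigma_{\min}(\hat B)<4L\delta$, report $\mathbb R$. Otherwise put $\hat\alpha=(\hat B^\top\hat B)^{-1}\hat B^\top\tilde\theta$. On $\mathcal E$ we have $\|\hat\alpha-\alpha\|_2\le(1+\|\alpha\|_2)/(4L)$, and hence

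$$
\|\hat\alpha-\alpha\|_2\le(1+\|\hat\alpha\|_2)/L. \tag{4}
$$

In steps 2 and 3, we condition on minus copies for which $\mathcal E$ holds and this check passes.

*Step 2: the undetected effects.* By (1), there is a score for $\hat S$ with $\|z\|_2\le C$ and $\|g\|_\infty\le C/\sqrt n$. Put $\Delta_j=b_j-\hat b_j$ and $d_j=g^\top b_j=g^\top\Delta_j$. Lemma 2 gives $\|d\|_2\le CT\sqrt L$. Define

$$
\rho^2=\tfrac12\log(2+T),\qquad
\psi(x)=x-e^{\rho^2}\frac{\sin(\rho x)}{\rho},\qquad
\hat d_j=\sum_kg_k\,\psi\big(u_k^\top(y_j^+-U\hat b_j)\big).
$$

For $Z\sim N(0,2)$, we have $\mathbb E\psi(x+Z)=x-\sin(\rho x)/\rho$. This mean is within $1/\rho$ of $x$, and its absolute value is at most $\rho^2|x|^3$.

Let $x_j=(U^\top U-I)\Delta_j$. Condition C and Lemma 2 give

$$
\|x_j\|_\infty\le CsL/\sqrt n\le CLp^{-\epsilon},\qquad\|x_j\|_2^2\le CsL.
$$

Use the first property of $\psi$ on the support of $\Delta_j$, which has at most $2s$ elements, and the second property elsewhere. Since $\rho^2\le L$,

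$$
|\mathbb E\hat d_j-d_j|\le\frac C{\sqrt n}\Big\{2s\big(\rho^{-1}+\|x_j\|_\infty\big)+\rho^2\|x_j\|_\infty\|x_j\|_2^2\Big\}\le\frac{Cs}{\rho\sqrt n}.
$$

As a function of $y_j^+$, the statistic $\hat d_j$ has Lipschitz constant at most $\bar c\|g\|_2(1+e^{\rho^2})$, and $\|g\|_2\le C$. The Gaussian Poincaré inequality gives $\operatorname{Var}(\hat d_j)\le C(2+T)$. The $\hat d_j$ are conditionally independent.

*Step 3: the interval.* We have

$$
z^\top y_0^+-\hat\alpha^\top\hat d-\theta_l
=z^\top\xi_0^++g^\top w+(\alpha-\hat\alpha)^\top d+\hat\alpha^\top(d-\hat d).
$$

The first term is centred with bounded variance, and $|g^\top w|\le Ch\le C$. By (4), the third term is at most $C(1+\|\hat\alpha\|_2)T/\sqrt L$ in absolute value. The fourth has absolute mean at most $C\|\hat\alpha\|_2T/\rho$ and standard deviation at most $C\|\hat\alpha\|_2\sqrt{2+T}$.

Since $\sqrt{2+T}\lesssim1+T/\rho$, Chebyshev's inequality shows that reporting

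$$
z^\top y_0^+-\hat\alpha^\top\hat d\ \pm\ C(1+\|\hat\alpha\|_2)(1+T/\rho)
$$

gives coverage at least $0.95$ throughout $\Theta$. On $\Theta_{\rm div}$, a large enough $C_1$ ensures $\sigma_{\min}(B)\ge5L\delta$. On $\mathcal E$, the check then passes and $\|\hat\alpha\|_2\le2$, which gives the stated length.

*Lower bound.* Fix $\alpha=q\mathbf1$ and $w=0$. Write $b_j=Me_{k_j}+W_j$, where the indices $k_j\ne l$ are distinct and $M$ is large. Comparing $W_j=0$ with $W_j=qe_l/\sqrt2$ gives $\mathcal D=1$, so $\sqrt n\,\mathcal L\ge1/\sqrt2$.

For the second term, let $K$ be the smallest odd integer at least $\log_2(2+\bar c^2Js^2/p)$. There is a random variable $\zeta\in[-1,1]$ with

$$
\mathbb E\zeta=1/K,\qquad\mathbb E\zeta^r=0\quad(r=3,5,\ldots,K).
$$

Indeed, Bernstein's inequality states that $|F'(0)|\le K\max_{[-1,1]}|F|$ for polynomials of degree at most $K$. By the Hahn–Banach and Riesz theorems, $F\mapsto F'(0)/K$ is represented by a signed measure on $[-1,1]$ of total variation at most one. Replace its negative part by a positive reflected copy, and place any missing mass at zero. This preserves all odd moments.

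With $c$ as in (2), put

$$
\mu^2=\frac K{4e},\qquad t=\frac{\mu s\sqrt J}{16K\sqrt{3p}},\qquad\pi_k=\frac{Ktq|c_k|}{\mu}\quad(k\ne l).
$$

Then $\|\pi\|_2\le s/(16\sqrt p)$ and $\|\pi\|_1\le s/16$. Define two priors, with all random choices independent.

- Under $\Pi_1$, entry $l$ of $W_j$ is $tq$. Entry $k\ne l$ is the sum of a Poisson($\pi_k$) number of copies of $\mu\operatorname{sgn}(c_k)\zeta$.
- Under $\Pi_0$, entry $l$ is zero, and each of these jumps receives an additional uniform random sign.

By (3), with probability at least $0.99$ every $W_j$ has fewer than $s/2$ jumps. On this event the parameter belongs to $\Theta_{\rm div}$, provided $M$ is large enough. The values of $\theta_l$ are $t$ and $0$.

Under $\Pi_1$ we have $\mathbb EW_j=tqc$, so the first cumulants of the data agree by (2). All even cumulants agree, as do the odd ones through order $K$. Also,

$$
\Big\|\sum_j(f_j+qf_0)^{\otimes r}\Big\|^2=J(1+q^2)^r+J(J-1)q^{2r}\le2^{r+1}J.
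$$

Lemma 1 and $r!\ge(r/e)^r$ now give

$$
\mathcal D\le\frac{\bar c^2Js^2}{p}\sum_{r>K}\frac{(2\mu^2)^r}{r!}\le\frac{\bar c^2Js^2}{p}\,2^{-K}\le1.
$$

Lemma 4 gives $\sqrt n\,\mathcal L\ge t\asymp T/\sqrt{\log(2+T)}$. ∎

### S.6 Proof of Theorem 3.3

*Lower bound.* Fix $(\theta,B)\in\Theta_{\rm red}$, with $\theta=B\alpha+w$ and $B\gamma=0$. Put $k_0=J\lfloor s/2\rfloor$. Any $k_0$-sparse vector $x$ can be written as $\sum_jx_j$ with $\|x_j\|_0\le s/2$. For large $M$, set

$$
\alpha'=\alpha+M\gamma,\qquad b_j'=b_j+x_j/\alpha_j'.
$$

Then $B'\alpha'+w=\theta+x$, so $(\theta+x,B')\in\Theta$. As $M\to\infty$, we have $B'\to B$, and the data laws converge in total variation. An interval valid on $\Theta$ is therefore also valid at every such point $(\theta+x,B)$. We may add these points to $\Theta$ when applying Lemma 4.

Let $\Pi_0$ be the point mass at $(\theta,B)$. Taking $x=e_l$ gives $\sqrt n\,\mathcal L\ge1$. Now put $t^2=k_0/(16\bar c\sqrt{3p})$. We may assume $t\ge1$. With $c$ as in (2) and $\mu=1/(2\bar ct)\le1$, draw

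$$
x=te_l+\mu\sum_{k\ne l}\operatorname{sgn}(c_k)N_ke_k,
$$

where the $N_k$ are independent Poisson variables with means $\pi_k=t|c_k|/\mu$.

We have $\|\pi\|_1\le k_0/8$, so (3) shows that $x$ is $k_0$-sparse with probability at least $0.99$. The first cumulants agree because $U\mathbb Ex=tUc=0$. By Lemma 1,

$$
\mathcal D\le\bar c^2\|\pi\|_2^2\sum_{r\ge2}\frac{\mu^{2r}}{r!}\le3\bar c^2t^2\mu^2<1.
$$

Thus $\sqrt n\,\mathcal L(\{\vartheta\},\Theta)\ge t\asymp\sqrt{Js}/n^{1/4}$.

*Upper bound.* Let $\hat\theta$ be the Lasso fit to $y_0^-$, truncated to $s$ entries. Put

$$
\Delta=\theta-\hat\theta,\qquad D=\|U\Delta\|_2^2,\qquad Q=\|y_0^+-U\hat\theta\|_2^2-2n.
$$

Given $y_0^-$, the statistic $Q$ has mean $D$ and variance $8(n+D)$. With probability at least $0.995$,

$$
|Q-D|\le40\sqrt{n+D}, \tag{5}
$$

which implies $D\le C(Q_++\sqrt n)$, where $Q_+=\max(Q,0)$.

At every point of $\Theta$, the vector $\Delta$ has $\ell_1$ norm at most $s\sqrt L$ outside a set of size $2Js$. Lemma 1 gives $\|\Delta\|_1\le C(\sqrt{JsD}+s\sqrt L)$. By (1), choose a score for $\{l\}$ with $\|z\|_2\le C$ and $\|g\|_\infty\le C/\sqrt n$, and report

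$$
\hat\theta_l+z^\top(y_0^+-U\hat\theta)\ \pm\ C\Big\{1+\sqrt{Js(Q_++\sqrt n)/n}\Big\}.
$$

The error of the centre is $g^\top\Delta+z^\top\xi_0^+$, so the interval has coverage at least $0.95$ on $\Theta$.

On $\Theta_{\rm red}$ the target is $s$-sparse, so Lemma 2 gives $D\le CsL\le C\sqrt n$ on $\mathcal E$. Together with (5), this gives $Q_+\le C\sqrt n$ with probability at least $0.9$. The length is then at most $C(1+\sqrt{Js}/n^{1/4})$. ∎
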